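# Energy Balancing Amplifies Violations of Positivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Energy balancing weights are consistent when every unit has a chance of being treated, but they can be computed whether or not this is so. This paper asks what they do when a small fraction $\epsilon$ of the population is never treated. One expects a bias of order $\epsilon$, and with one covariate this is correct. With $p\ge2$ covariates, the weights also distort the part of the population where overlap is perfect. For a smooth overlap region and a generic never-treated subpopulation, we show that the limiting weighted distribution misses its target by exactly the order $\epsilon^{2/(p+1)}$ in total variation. The worst-case bias over outcome regressions of smoothness $\beta$ has order $\epsilon^{2(1+\beta)/(p+1)}$, $\epsilon\log(1/\epsilon)$ or $\epsilon$, according as $\beta$ is below, at or above $(p-1)/2$. Below this threshold, the bias is present once the sample size exceeds a multiple of $\epsilon^{-2-2/(p+1)}$. In a three-dimensional example solved in closed form, a 1% violation gives at least 23% of the treated units weight zero.

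## 1 Introduction

Causal comparisons from observational data require treated and control units with similar covariates. This requirement, called positivity or overlap, is often slightly false. A few patients have a contraindication, or a few records lie outside the eligible population. The requirement also becomes more demanding as covariates are added (D'Amour et al., 2021). It is therefore important to know whether a small violation causes only a small error.

For inverse probability weighting with the true propensity score, it does. Suppose a fraction $\epsilon$ of the population is never treated and the outcome lies in $[0,1]$. The mean outcome under treatment is then identified up to an interval of length $\epsilon$ (Manski, 1990), and the normalized weighted average converges to a point of that interval. Larger violations are usually handled by changing the target population (Crump et al., 2009; Li et al., 2018; Barnard et al., 2025).

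Huling and Mak (2020) proposed energy balancing weights (EBWs), which minimize the energy distance between each weighted treatment group and the whole sample. EBWs are related to kernel balancing (Wong and Chan, 2018; Kallus, 2020) and have been extended to other treatments and estimands (Jiang and Huling, 2023; Huling et al., 2024). They need no model, and under positivity the weighted covariate distributions converge to the population distribution. The asymptotic bias then vanishes for every bounded continuous outcome regression.

Without positivity, the available guarantees rest on outcome assumptions. Bruns-Smith and Feller (2022) showed that a function class containing the outcome regression can replace overlap, at the price of a minimal worst-case bias. For EBWs, Lemma 3.3 of Huling and Mak (2020) yields a bias of $O(\epsilon)$ when the regression has $(p+1)/2$ square-integrable derivatives. Smoothing extends this to $O(\epsilon^{2\beta/(p+1)})$ for smoothness $\beta<(p+1)/2$. These bounds say nothing about total variation, and we know of no lower bound of larger order than $\epsilon$.

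In this paper we ask how much of the weight is misplaced when a fraction $\epsilon$ of the population cannot be matched. The answer is of order $\epsilon^{2/(p+1)}$, which is far larger than $\epsilon$. More generally, we determine the exact order of the worst-case bias at every smoothness level, for smooth overlap regions in every dimension. Our upper bound improves on the bound above by one full derivative, and our lower bound matches it. The excess bias arises inside the overlap region, where the outcome regression is identified.

Section 2 identifies the limit of the weights. Section 3 states the amplification law and its finite-sample version. Section 4 describes which units lose their weight and gives explicit examples. Section 5 closes with a discussion, and Appendix A contains all proofs.

## 2 Distributional Balance without Positivity

### 2.1 Setup

Let $(Y_i,A_i,X_i)$, $i=1,\dots,n$, be i.i.d., with $A_i\in\{0,1\}$ and $X_i\in\mathbb R^p$. We assume $Y=Y(A)$ and unconfoundedness. The regressions $\mu_a(x)=\mathbb E(Y(a)\mid X=x)$ are continuous, and $\tau=\mathbb E(Y(1)-Y(0))$. We identify distribution functions with measures and write $\sigma(\phi)=\int\phi\,d\sigma$.

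The law $F$ of $X$ has compact support $\mathcal X$. The propensity score $\pi$ is everywhere less than one but may vanish, and $\mathbb P(A=1)>0$. Let $F_1$ be the law of $X$ given $A=1$, and put
$$S=\operatorname{supp}F_1,\qquad \epsilon=1-F(S).$$

With $|\cdot|$ the Euclidean norm, the energy distance is
$$\mathcal E(P,P')=-\iint|x-y|\,d(P-P')(x)\,d(P-P')(y).$$
Let $F_n$ be the empirical law of all the covariates. For nonnegative weights summing to the group size $n_a$ in each group, let $F_{n,a,w}=n_a^{-1}\sum_{A_i=a}w_i\delta_{X_i}$. The EBWs $w^e$ minimize
$$\mathcal E(F_{n,1,w},F_n)+\mathcal E(F_{n,0,w},F_n).$$
The three-way version adds $\mathcal E(F_{n,1,w},F_{n,0,w})$. We write $Q_n=F_{n,1,w^e}$ and $P_n=F_{n,0,w^e}$, and $\hat\tau$ for the difference of the weighted outcome means.

### 2.2 The limiting weighted distribution

Let $\mathcal P(S)$ denote the probability measures on $S$, and define
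$$Q=\operatorname*{argmin}_{P\in\mathcal P(S)}\mathcal E(P,F),\qquad u(x)=\mathrm{const}-\int|x-y|\,d(Q-F)(y),$$
with the constant chosen so that $\min_Su=0$. Put $Z=\{x\in S:u(x)=0\}$.

**Proposition 1.** *The minimizer $Q$ is unique and is supported in $Z$. Almost surely:*

*(a) $Q_n\to Q$ and $P_n\to F$ weakly, so that $\mathbb E(\hat\tau\mid X_{1:n},A_{1:n})-\tau\to(Q-F)(\mu_1)$.*

*(b) The fraction of treated units with weight exactly zero has lower limit at least $F_1(S\setminus Z)$.*

*(c) The limits in (a) are unchanged by a penalty $\lambda_nn^{-1}\sum w_i^2$ with $\lambda_n\downarrow0$, or by a cap on the weights that tends to infinity. For the three-way weights, the limits are $Q$ and $(Q+F)/2$.*

Thus the asymptotic bias of all these variants is governed by the signed measure $Q-F$.

### 2.3 Bias and the identified interval

For outcomes in $[0,1]$, the observed data distribution determines that
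$$\int_S\mu_1\,dF\le\mathbb E\,Y(1)\le\int_S\mu_1\,dF+\epsilon.\tag{1}$$
The limit $Q(\mu_1)$ obeys these bounds for every such $\mu_1$ if and only if $Q\ge F|_S$. In that case $\mathrm{TV}(Q,F):=\sup_E|Q(E)-F(E)|$ equals $\epsilon$.

**Theorem 2.1.** *(a) If $p=1$, then $Q\ge F|_S$.*

*(b) Let $p\ge2$, let $S$ be convex with nonempty interior, and let $\epsilon>0$. Then $F_1(S\setminus Z)>0$. Hence a positive fraction of the treated units receive weight zero, and $Q(\mu_1)$ falls outside (1) for some continuous $\mu_1$ with values in $[0,1]$.*

Part (b) places no condition on the size or location of the violation. We next determine how large its effect is.

## 3 Amplification of Non-Overlap

### 3.1 Definitions

Let $p\ge2$. Fix distributions $G$ on $S$ and $H$ off $S$, and consider
$$F=(1-\epsilon)G+\epsilon H.$$
Throughout, we put
$$m=\frac{p+1}2,\qquad h=\epsilon^{1/m}=\epsilon^{2/(p+1)}.$$

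Write $D_y\mu=\mu(\cdot+y)-\mu$. For $\beta\ge0$, the Hölder–Zygmund norm of a continuous function is
$$\|\mu\|_{(\beta)}=\|\mu\|_\infty+\sup_{y\neq0}|y|^{-\beta}\|D_y^{\lfloor\beta\rfloor+1}\mu\|_\infty .$$
It is equivalent to the Hölder norm for noninteger $\beta$, and to the supremum norm for $\beta=0$. The worst-case asymptotic bias is
$$\mathrm{Bias}_\beta(\epsilon)=\sup_{\|\mu\|_{(\beta)}\le1}|(Q-F)(\mu)|.$$

We also need the response to $H$ when negative weights are allowed. Let $W^s$ be the $L^2$ Sobolev space of order $s$ on $\mathbb R^p$. Let $\mathcal D$ consist of the compactly supported $\sigma\in W^{-m}$ of total mass zero, with inner product
$$\langle\sigma,\sigma'\rangle=C_p^{-1}\int\hat\sigma(t)\overline{\hat\sigma'(t)}\,|t|^{-2m}dt,\qquad C_p=\pi^m/\Gamma(m).$$
Then $\mathcal E(P,P')=\|P-P'\|^2$ (Székely and Rizzo, 2013). A *potential* of $\sigma$ is a function $x\mapsto\langle\sigma,\delta_x-\delta_0\rangle+\mathrm{const}$. For example, $u$ is a potential of $Q-F$.

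The elements of $\mathcal D$ supported in $S$ form a Hilbert space $\mathcal V$. With $\Pi$ the orthogonal projection onto $\mathcal V$, set
$$T=\Pi(H-G),\qquad\sigma_0=H-G-T.$$
Since $\sigma_0$ is orthogonal to $\delta_x-\delta_y$ for $x,y\in S$, it has a potential $U$ that vanishes on $S$. This function is affine in $H$ and does not depend on $G$. Under (A1)–(A2) below, Lemma A.1 shows that
$$b(\theta)=\lim_{s\downarrow0}s^{-m}U(\theta+s\,\mathbf n(\theta))$$
exists for each $\theta\in\partial S$, where $\mathbf n$ is the outer unit normal.

### 3.2 Asymptotic properties

Constants, including those implicit in $\asymp$, may depend on $p,\beta,S,G,H$ and the constants in (A1), but not on $\epsilon$ or $n$. Our main result is the following.

**Theorem 3.1.** *Let $p\ge2$, and suppose that:*

- *(A1) $S$ is the closure of a bounded $C^\infty$ domain. On $S$, $G$ has a density $g$ with $0<g_0\le g\le g_1$, and $0<\pi_0\le\pi\le1-\pi_0$. Off $S$, $\pi=0$.*
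- *(A2) $H$ has compact support and $H(S)=0$. Near $S$, it has a density, possibly zero, that is smooth up to $\partial S$ from outside.*
- *(A3) $b$ is not identically zero.*

*Then, as $\epsilon\to0$,*
$$\mathrm{Bias}_\beta(\epsilon)\asymp\begin{cases}\epsilon^{2(1+\beta)/(p+1)},&0\le\beta<(p-1)/2,\\ \epsilon\log(1/\epsilon),&\beta=(p-1)/2,\\ \epsilon,&\beta>(p-1)/2.\end{cases}$$
*In particular, $\mathrm{TV}(Q,F)\asymp\epsilon^{2/(p+1)}$. The upper bounds do not require (A3).*

The limit can therefore miss the interval (1) by order $\epsilon^{2/(p+1)}$, although the interval has length only $\epsilon$. Lipschitz regressions suffer a bias of order $\epsilon^{4/(p+1)}$ as soon as $p\ge4$.

We now comment on the assumptions. Assumption (A1) makes overlap as good as possible on $S$. Assumption (A2) allows the never-treated units to adjoin $S$ or to lie at a distance from it. Assumption (A3) is a nondegeneracy condition, and the next result shows that it is mild.

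**Proposition 2.** *Under (A1)–(A2), assumption (A3) holds in each of the following cases:*

*(a) $S$ is a ball.*

*(b) $H$ is supported in a sufficiently small neighborhood of a given point $z\notin S$.*

*Moreover, for every $H$ and every $z\notin S$, the mixture $(1-t)H+t\delta_z$ satisfies (A3) for all but at most one $t\in[0,1]$.*

### 3.3 Finite samples

The bias appears at sample sizes whose exponent in $1/\epsilon$ is less than three in every dimension. It also appears when the treatment has no effect.

**Theorem 3.2.** *Assume $p\ge2$, (A1)–(A3) and $0\le\beta<(p-1)/2$. For each sufficiently small $\epsilon$, there is a nonrandom $\mu$ with $\|\mu\|_{(\beta)}\le1$ and the following property. If $\mu_0=\mu_1=\mu$, so that $\tau=0$, then for every $n$,*
$$\mathbb P\Big\{\mathbb E(\hat\tau\mid X_{1:n},A_{1:n})\ge c\,\epsilon^{2(1+\beta)/(p+1)}\Big\}\ge1-\frac{C}{n\,\epsilon^{2+2/(p+1)}}.$$

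This also covers practical violations of positivity. If $0<\pi\le\pi_1$ off $S$, the sample can be coupled with the one above outside an event of probability $n\epsilon\pi_1$. The conclusion then holds with this amount subtracted.

### 3.4 Connection to potential theory

The measure $Q$ is an analogue of the balayage, or sweeping, of $F$ onto $S$. For Riesz kernels of order at most two, sweeping only adds mass to $S$ (Landkof, 1972). For higher orders the maximum principle fails, and Zorii (2023) studies the resulting projection, for orders below $p$, under the name pseudo-balayage. The energy distance corresponds to order $p+1$. Chafaï et al. (2023) computed related equilibrium measures in radial external fields and found mixtures of continuous and singular parts. Their device of repeatedly applying the Laplacian is used in our proofs of Theorems 2.1, 4.1 and 4.2. What we add is a sharp stability estimate for the projection, on domains without symmetry.

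The exponent has a simple heuristic explanation. With signed weights the minimizer would be $G+\epsilon T$, and $T$ is so singular at $\partial S$ that smoothing it at scale $r$ leaves oscillations of height $r^{-m}$. Nonnegativity requires $\epsilon r^{-m}\lesssim1$, that is, $r\gtrsim h$. The weights are thus rearranged throughout a boundary layer of width $h$. Most of the proof consists in showing that the rest of $S$ contributes no more than this layer.

## 4 Structure of the Limiting Weights

### 4.1 Discarded units and effective sample size

Where the weight goes depends on the parity of $p$.

**Theorem 4.1.** *Let $\epsilon>0$, and let $F|_S$ have a density.*

*(a) If $p$ is odd, then $Q=F|_Z+Q^\perp$, where $Q^\perp$ is singular with respect to Lebesgue measure and has mass*
$$\epsilon+F(S\setminus Z)=\mathrm{TV}(Q,F).$$
*The effective sample size $n_1^2/\sum_{A_i=1}(w_i^e)^2$ is $o(n)$ almost surely. If also $p\ge3$ and (A1)–(A3) hold, then $F_1(S\setminus Z)\asymp\epsilon^{2/(p+1)}$.*

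*(b) If $p$ is even, there is no open ball in $S$ on which $Q=F$.*

In odd dimension, then, almost every location receives either its correct weight or none. The weight that is removed accumulates on a set of volume zero.

### 4.2 Spherical examples

Under spherical symmetry the constants can be made explicit.

**Theorem 4.2.** *Let $p\ge3$ be odd and $0<\epsilon<1$. Let $G$ be uniform on the unit ball $S$, and let $H$ be rotation invariant. Then, up to a null set, $Z$ is a centered ball of some radius $r_0\ge0$, and*
$$G(Z)=r_0^p\le\Big[1+\Big\{\epsilon\int(1-|y|^{-2})^{(p-1)/2}dH(y)\Big\}^{2/(p-1)}\Big]^{-p/2}.\tag{2}$$
*If $p=3$ and $\ell\in(0,1)$ solves*
$$\frac34\ell^2-\frac25\ell^3=\frac{\epsilon}{1-\epsilon}\int(1-|y|^{-1})\,dH(y),\tag{3}$$
*then $r_0=1-\ell$.*

To illustrate, let $\pi$ be constant on $S$ and let $H$ be uniform on the sphere of radius 2. Proposition 1(b) gives the following bounds as $n\to\infty$.

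| $p$ | Never treated | Treated units with weight zero | Source |
|---|---|---|---|
| 3 | 1% | at least 23% | (3) |
| 11 | 1% | at least 76% | (2) |
| 25 | 0.1% | at least 98% | (2) |

In the first row, an outcome in $[0,1]$ can have asymptotic bias above $0.23$, while the interval (1) has length $0.01$.

## 5 Discussion

We have shown that EBWs turn a violation of size $\epsilon$ into a distributional error of size $\epsilon^{2/(p+1)}$. The worst-case bias returns to order $\epsilon$ exactly when the outcome regression has more than $(p-1)/2$ derivatives. Vanishing penalties and growing weight caps leave the limit unchanged, and three-way balancing only halves the bias when $\mu_0=\mu_1$. By contrast, deleting the units outside $S$ before balancing gives the limit $G$, whose distance from $F$ is $\epsilon$. Trimming is therefore useful even when the untrimmed average treatment effect remains the target.

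Some questions remain. We do not know whether (A3) can fail, and our rates assume a smooth boundary. For even $p$ we have found the order of the misplaced mass, but not that of the fraction of zero weights.

## Appendix A: Technical Proofs

### A.1 Notation and standard facts

Write $d(x)=\operatorname{dist}(x,\partial S)$ and $\rho_r=r^{-p}\rho(\cdot/r)$, and let $B(x,r)$ be an open ball. Put $L=(2\pi)^{-p}C_p(-\Delta)^m$. If $\phi$ has compact support and $y\notin\operatorname{supp}\phi$, then
$$L\phi(y)=\kappa_p\int\phi(x)|x-y|^{-2p-1}dx.\tag{4}$$
For odd $p$, $L$ is a differential operator, $\kappa_p=0$, and $L(-|x|)=\delta_0$.

For $\sigma\in\mathcal D$ supported in a fixed compact set, $|\hat\sigma(t)|\le C|t|\,\|\sigma\|_{W^{-m}}$ when $|t|\le1$. Hence $\|\sigma\|\asymp\|\sigma\|_{W^{-m}}$ for such $\sigma$, and $\mathcal V$ is complete.

Let $v$ be a potential of $\sigma\in\mathcal D$. Then $\langle\sigma,\sigma'\rangle=\sigma'(v)$ for measures $\sigma'\in\mathcal D$. The Fourier representation gives $v\in W^m_{\rm loc}$ and $Lv=\sigma$, meaning that $\sigma(\phi)=\int vL\phi$ for test functions $\phi$. Cauchy–Schwarz and Plancherel give
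$$|v(x)-v(y)|\le\|\sigma\|\sqrt{2|x-y|},\qquad\|D_y^{2m}v\|_2\le C|y|^m\|\sigma\|,\qquad|\sigma(\phi)|\le C\|\sigma\|\,\|\phi\|_{W^m}.\tag{5}$$

We use the following properties of the Besov spaces $\mathsf B^s_q=B^s_{q,\infty}$, for $q\in\{2,\infty\}$ (Triebel, 1983).

- For $0<s<k$, $f\in\mathsf B^s_q$ if and only if $f\in L^q$ and $\|D^k_yf\|_q\le C|y|^s$.
- Multiplication by a test function preserves $\mathsf B^s_q$, and $L$ maps $\mathsf B^s_q$ into $\mathsf B^{s-2m}_q$.
- For $s<0$, $L^q\subset\mathsf B^s_q$. Each $f\in\mathsf B^s_q$ then satisfies $\|f*\rho_r\|_q\le Cr^s$ for test functions $\rho$ and $r\le1$.
- If $f\in\mathsf B^s_2$, then $\int_{R\le|t|\le2R}|\hat f|^2\le CR^{-2s}$ for $R\ge1$.

We also use Theorem 4 of Grubb (2015), in the following form. *Let $\Omega$ be a bounded smooth open set and $a>0$. Suppose $f\in W^a$ is supported in $\overline\Omega$, and the restriction of $(-\Delta)^af$ to $\Omega$ belongs to $C^\infty(\overline\Omega)$. Then, in $\Omega$ near its boundary, $f/\operatorname{dist}(\cdot,\partial\Omega)^a$ is smooth up to the boundary.*

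### A.2 Proposition 1

The map $P\mapsto\|P-F\|^2$ is strictly convex and weakly continuous on the compact set $\mathcal P(S)$, so it has a unique minimizer. Differentiating toward $\delta_x$ gives the following criterion: $P$ is the minimizer if and only if a potential of $P-F$ attains its minimum over $S$ at every point of $\operatorname{supp}P$. In particular, $\operatorname{supp}Q\subset Z$.

Consider finite mixtures of the conditional laws $F_1(\cdot\mid B)$, where the balls $B$ are centered in $S$. Countably many such mixtures are dense in $\mathcal P(S)$. Each has a bounded density with respect to $F_1$, so it is almost surely a weak limit of weighted treated distributions with bounded weights.

Now $F_n\to F$ and $\mathcal E$ is jointly weakly continuous. Every limit point of $Q_n$ is therefore at least as close to $F$ as each of these mixtures, and so equals $Q$. The same argument applies to the controls, whose support is $\mathcal X$. This proves (a). Because the competing weights are bounded, it also covers the penalty and the cap.

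For the three-way weights, apply the argument on $\mathcal P(S)\times\mathcal P(\mathcal X)$ and use
$$\|P-F\|^2+\|P'-F\|^2+\|P-P'\|^2=\tfrac32\|P-F\|^2+2\|P'-\tfrac12(P+F)\|^2.$$

For (b), let $u_n$ be the potential of $Q_n-F_n$ with $Q_n(u_n)=0$. Then $u_n\to u$ uniformly on $S$. By the optimality criterion for the sample problem, $u_n$ vanishes at every treated unit with positive weight. So for each $\eta>0$, eventually all treated units with $u(X_i)\ge\eta$ have weight zero. Apply the strong law and let $\eta\to0$. ∎

### A.3 Theorem 2.1

(a) Move the mass at each $z\notin S$ as follows. If $z$ lies in a bounded gap of $S$, split its mass between the endpoints of the gap, preserving its mean. Otherwise move it to the nearest point of $S$. Each move changes $\int|x-y|\,dF(y)$ by an amount that does not depend on $x\in S$. The resulting measure satisfies the optimality criterion and dominates $F|_S$.

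(b) Suppose $u=0$ on $S$. Let $q$ be the odd member of $\{p,p+1\}$. In $\mathbb R^p$, the identity $\Delta|x|^a=a(a+p-2)|x|^{a-2}$ shows that $\Delta^{(q-1)/2}|x|$ is a nonzero multiple of the locally integrable function $|x|^{2-q}$. Hence
$$|x|^{2-q}*(Q-F)=0\quad\text{a.e. on any open set where }u=0.\tag{6}$$

Regard $S$ as a subset of $\mathbb R^q$, and let $V$ be its Newtonian equilibrium potential. Every point of $S$ is the vertex of a truncated $p$-dimensional cone in $S$. As $p\ge q-1$, every point is regular by Wiener's criterion. The complement of $S$ is connected, so $V$ is continuous, $V=1$ on $S$ and $V<1$ off $S$ (Landkof, 1972).

Place the origin in the interior of $S\subset\mathbb R^p$. For $\lambda<1$, the function $V(\cdot/\lambda)$ is the Newtonian potential of a measure on $\lambda S$. Mollify this measure within $\mathbb R^p$ and integrate (6) against it. Removing the mollifier and letting $\lambda\to1$ gives $Q(V)=F(V)$. But $Q(V)=1>F(V)$, a contradiction.

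Thus $S\setminus Z$ is a nonempty relatively open subset of $\operatorname{supp}F_1$, and it has positive $F_1$-measure. Finally, $\mu_1=\min(1,|u|)$ satisfies $Q(\mu_1)=0<\int_S\mu_1\,dF$. ∎

### A.4 Theorem 3.1

We use four lemmas. Assumptions (A1)–(A2) are in force and $\epsilon$ is small. Note that $m>1$. The first lemma identifies the singularity of $T$.

**Lemma A.1.** *Outside $S$ and near it, $U/d^m$ is smooth up to $\partial S$. Moreover, $T\in\mathsf B_2^{1/2-m}\cap\mathsf B_\infty^{-m}$. If $b\equiv0$, then $T\in W^{1-m}$. Otherwise, for all small $r$,*
$$\int_{|t|\le1/r}|\hat T(t)|^2dt\ge c\,r^{1-2m}.\tag{7}$$

*Proof.* Let $N$ be a thin neighborhood of $S$ in which the density condition of (A2) holds. Since $LU=H$ off $S$, interior elliptic regularity shows that $U$ is smooth in $N\setminus S$. Take $\chi\in C_c^\infty(N)$ equal to one near $S$, and put $f=\chi U\in W^m$.

Off $S$, $Lf$ is smooth, and it decays at infinity by (4). Near $S$,
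$$Lf=H-G-T-L((1-\chi)U),$$
and the last term is smooth by (4) and (5). Hence $Lf+T\in L^2\cap L^\infty$, and $Lf$ is smooth up to the boundary in $\Omega=B(0,R)\setminus S$ for large $R$. Grubb's theorem gives the first claim.

It follows that, for $|y|\le1$,
$$|D_y^{2m}f(x)|\le C|y|^{2m}(|y|+d(x))^{-m}.$$
So $f\in\mathsf B_2^{m+1/2}\cap\mathsf B_\infty^m$, which gives the second claim. If $b\equiv0$, then $f/d^{m+1}$ is smooth up to $\partial S$. In that case $f\in W^{m+1}$ and $T\in W^{1-m}$.

Now suppose $b(\theta)\ne0$, and let $y=-r\,\mathbf n(\theta)$. Consider the points $x\notin S$ in a small fixed neighborhood of $\theta$ with $r/4\le d(x)\le r/2$. They form a set of volume at least $cr$. For each of them, $x+jy\in S$ for $1\le j\le2m$, so $|D_y^{2m}f(x)|=|f(x)|\ge cr^m$. By Plancherel,
$$\int\min(1,r|t|)^{4m}|\hat f(t)|^2dt\ge c\,r^{2m+1}.$$
The frequencies $|t|>M/r$ contribute at most $C(r/M)^{2m+1}$. For a large fixed $M$, we conclude that $\int_{|t|\le M/r}|\widehat{Lf}|^2\ge cr^{1-2m}$. Since $Lf+T\in L^2$, rescaling $r$ gives (7). ∎

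The second lemma shows that $Q$ is close to the signed solution. Put $e=Q-G-\epsilon T\in\mathcal V$, so that
$$Q-F=e-\epsilon\sigma_0=e+\epsilon T+\epsilon(G-H).\tag{8}$$

**Lemma A.2.** *There is $Q^*\in\mathcal P(S)$ with $G/2\le Q^*\le3G/2$ and $\|Q^*-G-\epsilon T\|^2\le C\epsilon^2h$. Moreover,*
$$\|e\|^2+\int_Su\,dx\le C\epsilon^2h.\tag{9}$$

*Proof.* Choose finitely many test functions $\zeta_j$ summing to one near $S$, and smooth compactly supported probability densities $\rho^j$, such that for all small $r$,
$$(S\cap\operatorname{supp}\zeta_j)+r\operatorname{supp}\rho^j\subset S.$$
On a boundary patch, it suffices to concentrate $\rho^j$ near an inner normal.

The function $T_r=\sum_j(\zeta_jT)*\rho^j_r$ belongs to $\mathcal V$. By Lemma A.1, $\|T_r\|_\infty\le Cr^{-m}$. Since $|1-\hat\rho^j(rt)|\le C\min(1,r|t|)$, summing over dyadic frequencies gives
$$\|T_r-T\|^2\le C\sum_{k\ge0}\min(1,r2^k)^2\,2^{-k}\le Cr.$$
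As $\epsilon=h^m$, the measure $Q^*=G+\epsilon T_{Mh}$ has the stated properties for a large fixed $M$.

Let $e^*=Q^*-G-\epsilon T$. We have $u\ge0$ on $S$, $Q(u)=0$ and $\sigma_0\perp\mathcal V$. Therefore
$$\tfrac12G(u)\le(Q^*-Q)(u)=\langle e,e^*-e\rangle\le\tfrac12\|e^*\|^2-\tfrac12\|e\|^2,$$
which gives (9). ∎

The third lemma converts a bound on $u$ into a bound on total variation. Its key step is that $u$ vanishes identically wherever it is sufficiently small. The argument is a De Giorgi-type iteration, in the spirit of the energy methods of Bernis (1984) for higher-order equations. Define
$$\Lambda(x,r)=\int_{\mathbb R^p}\frac{|u(y)|}{(r+|y-x|)^{2p+1}}\,dy.$$

**Lemma A.3.** *If $B(x,r)\subset S$, then $|Q-F|(B(x,r/4))\le Cr^p\Lambda(x,r)$.*

*Proof.* *Step 1.* Put $a(s)=s^{-2p-1}\int_{B(x,s)}u$. We claim that
$$a(s/2)\le C_1\Lambda(x,s)\,a(s)\qquad(0<s\le r).\tag{10}$$
Replacing $u$ by $s^{-2m}u(x+s\,\cdot)$, we may take $x=0$ and $s=1$. This scaling preserves the bounds on the density of $F$. Write $a=a(1)$ and $\Lambda=\Lambda(0,1)$, and note that $a\le C\Lambda$.

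Choose smooth cutoffs $0\le\chi_j\le1$, $j\ge0$, supported in $B(0,1)$ and equal to one on $B(0,1/2)$. We require that $\chi_{j+1}=1$ within distance $c2^{-j}$ of $\operatorname{supp}\chi_j$, and that $|\partial^\alpha\chi_j|\le C_\alpha2^{j|\alpha|}$. Set
$$E_j=(L(\chi_ju))(\chi_ju)\ge0,\qquad w=\chi_{j+1}u.$$
Below, $K$ is a sufficiently large number depending only on $p$.

By mollification, $\chi_j^2u\in W^m$ may be used as a test function. Since $u=0$ on $\operatorname{supp}Q$,
$$(Lu)(\chi_j^2u)=-F(\chi_j^2u)\le-c\,a(1/2).$$
The left side equals
$$E_j-([L,\chi_j]w)(\chi_jw)+\int(u-w)\,L(\chi_j^2u).$$
By (4), the last term is at most $C2^{jK}\Lambda a$ in absolute value.

The commutator has Fourier kernel proportional to $\hat\chi_j(t-t')(|t|^{2m}-|t'|^{2m})$, and
$$\big||t|^{2m}-|t'|^{2m}\big|\le C(1+|t-t'|)^{m+1/2}(1+|t|)^{m-1/2}(1+|t'|)^{m-1/2}.$$
By Young's inequality, the commutator term is therefore at most $C2^{jK}\|w\|_{W^{m-1/2}}^2$ in absolute value. Splitting frequencies at $R\ge1$ and using $|\hat w|\le a$ gives
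$$\|w\|^2_{W^{m-1/2}}\le CR^{-1}E_{j+1}+CR^{2p}a^2.$$

Given $\vartheta\in(0,1)$, take $R$ to be a large multiple of $2^{jK}/\vartheta$. With $K'=(2p+1)K$, we obtain
$$E_j+c\,a(1/2)\le\vartheta E_{j+1}+C_\vartheta2^{jK'}\Lambda a.$$
Because $u\in W^m_{\rm loc}$, we have $E_j=O(2^{jK})$ as $j\to\infty$. Choosing $\vartheta=2^{-K'-1}$ and iterating from $j=0$ proves (10).

*Step 2.* We have $a(r)\le C_2\Lambda(x,r)$. Splitting $B(x,r)$ into dyadic annuli also gives
$$\Lambda(x,2^{-k}r)\le C_2\Big\{\Lambda(x,r)+\sum_{j=0}^ka(2^{-j}r)\Big\}.$$
Suppose that $C_1C_2(1+2C_2)\Lambda(x,r)\le1/2$. Then (10) and induction give $a(2^{-k}r)\le2^{-k}a(r)$ for all $k$, so $u(x)=0$.

For $x'\in B(x,r/2)$ we have $\Lambda(x',r/2)\le C\Lambda(x,r)$. Hence there is a constant $\eta>0$ such that $\Lambda(x,r)\le\eta$ forces $u=0$ on $B(x,r/2)$. In that case, (4) shows that $Q-F=Lu$ has a density bounded by $C\Lambda(x,r)$ on $B(x,r/4)$, as required.

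*Step 3.* If $\Lambda(x,r)>\eta$, take a rescaled smooth bump with $1_{B(x,r/4)}\le\phi\le1_{B(x,r)}$. It satisfies $|L\phi(y)|\le Cr^p(r+|y-x|)^{-2p-1}$. Hence
$$(Q+F)(\phi)=2F(\phi)+\int uL\phi\le Cr^p(1+\Lambda(x,r))\le C'r^p\Lambda(x,r).\qquad∎$$

The fourth lemma bounds the distortion away from the boundary.

**Lemma A.4.** *For $h\le r\le1$, we have $|Q-F|(\{d>r\})\le C\epsilon r^{1-m}$.*

*Proof.* We first show that, for a fixed small $s_0$,
$$\int_{\{d\le s\}}|u|\le C\epsilon s^{m+1}\qquad(h\le s\le s_0).\tag{11}$$
Inside $S$ this follows from (9), since $\epsilon^2h=\epsilon h^{m+1}$.

Outside $S$, write $u=v-\epsilon U$. By (8), $v$ is a potential of $e$, and $v=u$ on $S$. Lemma A.1 gives $|U|\le Cs^m$ on the strip $\{d\le s\}\setminus S$, whose volume is at most $Cs$. Cover the strip by a bounded number of patches. On each patch choose a vector $y$, with $|y|\le Cs$, such that $x+jy\in S$ for all $x$ in the patch and $1\le j\le2m$. Then
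$$|v(x)|\le|D_y^{2m}v(x)|+C\sum_{j=1}^{2m}u(x+jy).$$
By Cauchy–Schwarz, (5) and (9), the integral of $|v|$ over the strip is at most
$$Cs^{m+1/2}\epsilon h^{1/2}+C\epsilon h^{m+1}.$$
This proves (11).

Next, $\|Q-F\|\le\|G-F\|\le C\epsilon$, and $u$ vanishes somewhere in $S$. So (5) gives $|u(y)|\le C\epsilon(1+|y|)^{1/2}$ everywhere. Use this bound where $d>s_0$, and use (11) on dyadic strips elsewhere. Since $m>1$, we get
$$\int|u(y)|\,(r+d(y))^{-2m}dy\le C\epsilon r^{1-m}.\tag{12}$$

Now let $z\in S$ with $d(z)>r$. Every $x\in B(z,d(z)/5)$ satisfies $z\in B(x,d(x)/4)$ and $r/2<d(x)<2d(z)$. Integrating Lemma A.3, with radius $d(x)$, against $d(x)^{-p}dx$ therefore gives
$$|Q-F|(S\cap\{d>r\})\le C\int_{S\cap\{d>r/2\}}\Lambda(x,d(x))\,dx.$$
In this integral, $d(x)+|x-y|\ge c(r+d(y)+|x-y|)$. Integrating first in $x$ bounds it by a multiple of the left side of (12). Finally, the mass of $|Q-F|$ outside $S$ is $\epsilon$. ∎

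*Proof of Theorem 3.1: upper bounds.* Let $\nu=Q-F$. The negative part of $\nu$ is dominated by $F$, and $\nu$ has total mass zero. Lemma A.4 with $r=h$ gives
$$|\nu|(\mathbb R^p)\le2F(\{d\le h\})+2|\nu|(\{d>h\})\le Ch.\tag{13}$$

There is an even $\rho\in C_c^\infty(B(0,1))$ with
$$\|\mu-\mu*\rho_r\|_\infty\le Cr^\beta\|\mu\|_{(\beta)}.$$
It is obtained by averaging $D_{ry}^{\lfloor\beta\rfloor+1}\mu$ over $y$ against an even smooth density of small support.

For $h\le r\le1$, Lemma A.1 and (9) give $\|(e+\epsilon T)*\rho_r\|_2\le C\epsilon r^{1/2-m}$. Apply Cauchy–Schwarz and (8) on $\{d\le2r\}$, and apply Lemma A.4 on the complement. This yields
$$\|\nu*\rho_r\|_1\le C\epsilon r^{1-m}.$$

Let $\|\mu\|_{(\beta)}\le1$, and put $I(r)=\nu(\mu*\rho_r*\rho_r)$. Then $|I(1)|\le C\epsilon$. For $h\le r\le1/2$,
$$|I(r)-I(2r)|\le\|\mu*(\rho_r-\rho_{2r})\|_\infty\,\|\nu*(\rho_r+\rho_{2r})\|_1\le C\epsilon r^{\beta+1-m}.$$
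For the dyadic number $r\in[h,2h)$, (13) gives $|\nu(\mu)-I(r)|\le Ch^{1+\beta}$. Hence
$$|\nu(\mu)|\le Ch^{1+\beta}+C\epsilon\sum_{\substack{r\ \text{dyadic}\\ h\le r\le1}}r^{\beta+1-m}.$$
Since $\epsilon=h^m$ and $m-1=(p-1)/2$, this gives all three upper bounds.

*Lower bounds.* Now let $\rho$ be an even smooth probability density supported in $B(0,1)$, so that $\hat\rho(t)\ge1/2$ for $|t|\le1$. Define
$$\phi^r=r^m\,T*\rho_r*\rho_r.$$
By Lemma A.1 and (A3), for small $r$,
$$T(\phi^r)=r^m\|T*\rho_r\|_2^2\ge cr^{1-m},\qquad\|\phi^r\|_{W^m}\le Cr^{1/2-m},\qquad\|\partial^\alpha\phi^r\|_\infty\le C_\alpha r^{-|\alpha|}.$$
By (5), (8) and (9),
$$\nu(\phi^r)\ge\epsilon r^{1-m}\{c-C(h/r)^{1/2}-Cr^{m-1}\}\ge\tfrac c2\,\epsilon r^{1-m}\qquad(Mh\le r\le r_1),\tag{14}$$
where $M$ is a large constant and $r_1$ a small one.

For $\beta<m-1$, take $\mu$ to be a small multiple of $r^\beta\phi^r$, with $r=Mh$. Then $\|\mu\|_{(\beta)}\le1$ and $\nu(\mu)\ge ch^{1+\beta}$.

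For $\beta=m-1$, sum $r^\beta\phi^r$ over dyadic $r\in[Mh,r_1]$. The sum has bounded norm, because $\sum_rr^\beta\min(1,|y|/r)^k\le C|y|^\beta$ when $0<\beta<k$. There are of order $\log(1/\epsilon)$ terms, and each contributes at least $c\epsilon$ by (14).

For $\beta>m-1$, take a fixed smooth bump $\mu$ supported off $S$ with $H(\mu)>0$. Then $|\nu(\mu)|=\epsilon H(\mu)$. ∎

### A.5 Proposition 2

Suppose $b\equiv0$. By Lemma A.1, $\Theta=G+T$ belongs to $W^{1-m}$. It has mass one, is supported in $S$, and satisfies $H-\Theta\perp\mathcal V$.

(a) Let $S$ be the unit ball. Averaging over rotations preserves the properties just listed, so we may take $H$ and $\Theta$ to be radial. Since $2-2m=1-p$, polar coordinates show that $\hat\Theta$ is square integrable along a line through the origin. The first marginal of $\Theta$ is thus an $L^2$ function on $[-1,1]$ with integral one.

Let $\phi\in C_c^\infty(-1,1)$ be even. By the Paley–Wiener theorem, $|t|^2\hat\phi(|t|)$ is the Fourier transform of an element of $\mathcal V$. In polar coordinates, orthogonality to this element says that the first marginals of $H$ and $\Theta$ give $\phi$ the same integral. Letting $\phi\uparrow1_{(-1,1)}$ yields $H(\{|x_1|<1\})=1$. This is impossible for a radial $H$ with $H(S)=0$.

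(b) We use a dilation argument of Pohozaev type. Take $z=0$ and $\operatorname{supp}H\subset B(0,\varrho)$, where $\varrho\le\operatorname{dist}(0,S)/4$. Constants in this part do not depend on $H$. Testing against a fixed bump gives $\|\sigma_0\|\ge c$, while $\|T\|\le\|H-G\|\le C$.

Let a subscript $\lambda$ denote the image under $x\mapsto\lambda x$. Since $\Theta\in W^{1-m}$, the map $\lambda\mapsto\Theta_\lambda$ is differentiable in $W^{-m}$ at $\lambda=1$. Its derivative $-\operatorname{div}(x\Theta)$ lies in $\mathcal V$ and is therefore orthogonal to $\sigma_0$. Using $\|H_\lambda-H\|\to0$ and the homogeneity of the energy distance, we obtain
$$\lambda\|\sigma_0\|^2=\|H_\lambda-\Theta_\lambda\|^2=\|H_\lambda-\Theta\|^2+o(|\lambda-1|).$$

On the other hand, if $v_0$ is a potential of $\delta_0-\Theta$, then
$$\|H_\lambda-\Theta\|^2=\lambda\|H-\delta_0\|^2+2(H_\lambda-\delta_0)(v_0)+\|\delta_0-\Theta\|^2.$$
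On $B(0,\operatorname{dist}(0,S)/2)$ we have $v_0(x)=\mathrm{const}-|x|+\Theta(|x-\cdot|)$, which is $C$-Lipschitz there. Also $\|H-\delta_0\|^2\le2\varrho$. The right side therefore differs from its value at $\lambda=1$ by at most $C\varrho|\lambda-1|$. It follows that $\|\sigma_0\|^2\le C\varrho$, which is false for small $\varrho$.

The last assertion holds because $b$ is affine in $H$ and, by (b), is not identically zero when $H=\delta_z$. ∎

### A.6 Theorem 3.2

Take $Q^*$ from Lemma A.2. On $S$, the function $k=\pi^{-1}dQ^*/dF$ is bounded uniformly in $\epsilon$. Let $Q_n^*$ weight the treated units in proportion to $k(X_i)$. Then
$$Q_n^*-Q^*=\frac{n^{-1}\sum_iA_ik(X_i)(\delta_{X_i}-Q^*)}{n^{-1}\sum_iA_ik(X_i)}.$$
The numerator averages i.i.d. centered elements of bounded norm. The denominator averages bounded variables of mean one.

Likewise, let $P_n^*$ weight the controls in proportion to $1/(1-\pi(X_i))$. By Chebyshev's inequality, outside an event of probability $C/(n\epsilon^2h)$, both groups are nonempty and
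$$\|Q_n^*-Q^*\|+\|P_n^*-F\|+\|F_n-F\|\le\epsilon h^{1/2}.$$

For $P\in\mathcal P(S)$, the quantities $\|P-F_n\|^2$ and $\|P-G-\epsilon T-\Pi(F_n-F)\|^2$ differ by a term that does not depend on $P$. Optimality of the EBWs then gives
$$\|Q_n-G-\epsilon T\|\le\|Q_n^*-G-\epsilon T\|+2\|F_n-F\|\le C\epsilon h^{1/2},$$
$$\|P_n-F\|\le\|P_n^*-F\|+2\|F_n-F\|\le C\epsilon h^{1/2}.$$
Hence $Q_n-P_n=e_n+\epsilon T+\epsilon(G-H)$, with $\|e_n\|\le C\epsilon h^{1/2}$. This is all that was used in (14). So (14) holds with $Q_n-P_n$ in place of $\nu$, for a suitable nonrandom $M$.

Take $\mu$ to be a small multiple of $r^\beta\phi^r$, with $r=Mh$. The conditional mean of $\hat\tau$ is then $(Q_n-P_n)(\mu)\ge ch^{1+\beta}$. ∎

### A.7 Theorem 4.1

(a) Let $\nu=Q-F$. Lebesgue-almost every $x\in Z$ is a density point of $Z$ at which $|\nu-\alpha\,dy|(B_r)=o(r^p)$. Here $B_r=B(x,r)$, and $\alpha$ is the density at $x$ of the absolutely continuous part of $\nu$. We show that $\alpha=0$.

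The function $w=-\int_{B_r}|\cdot-y|\,d\nu(y)$ is $O(r^{p+1})$ on $B_r$, and $u-w$ is polyharmonic there. The interior estimate for polyharmonic functions gives
$$\sup_{B_{r/2}}|u|\le Cr^{-p}\int_{B_r}|u|+O(r^{p+1})\le o(1)\sup_{B_r}|u|+O(r^{p+1}).$$
The second step uses that $u=0$ on $Z$. Iterating gives $\sup_{B_r}|u|=O(r^{p+1})$, and so $\int_{B_r}|u|=o(r^{2p+1})$. For a bump $\phi$ rescaled to $B_r$, it follows that $\nu(\phi)=\int uL\phi=o(r^p)$. Thus $\alpha=0$.

Since $Q$ is supported in $Z$, we have $Q=F|_Z+Q^\perp$. The formula for the mass of $Q^\perp$ follows, and Theorem 3.1 gives the order of $F_1(S\setminus Z)$.

Given $\eta>0$, choose an open set $O$ that carries $Q^\perp$ and has $F_1(O)<\eta$. Almost surely, $\liminf Q_n(O)\ge\epsilon$. By Cauchy–Schwarz and the strong law,
$$\liminf n_1^{-1}\sum_{A_i=1}(w_i^e)^2\ge\epsilon^2/\eta.$$
Letting $\eta\to0$ proves the claim on the effective sample size.

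(b) Suppose $Q=F$ on an open ball $B\subset S$. Then $B\subset\operatorname{supp}Q$, so $u=0$ on $B$. The Newtonian potential of $Q-F$ in $\mathbb R^{p+1}$ is harmonic near $B\times\{0\}$ and vanishes on that set by (6). It is even in the last coordinate, so its normal derivative vanishes there too. By analyticity, it vanishes on both open half-spaces. Hence $Q=F$, contradicting $\epsilon>0$. ∎

### A.8 Theorem 4.2

By uniqueness, $Q$ and $u$ are radial. Let $r_0$ be the largest accumulation point of $\{r\in[0,1]:u(r)=0\}$, or zero if there is none. There are only countably many zeros in $(r_0,1]$. If $r_0=0$, then $Z$ is null and (2) holds, so suppose $r_0>0$.

On $(0,\infty)$, $u$ solves an ordinary differential equation of order $2m$ with a measure on the right side. It is therefore $C^{2m-2}$. By Rolle's theorem, its derivatives up to that order vanish at $r_0$. So $\tilde u=u1_{B(0,r_0)}$ belongs to $W^m$, and
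$$0\le(2\pi)^{-p}C_p\int_{B(0,r_0)}|\nabla^mu|^2=(Lu)(\tilde u)=-F(\tilde u)\le0.$$
Thus $u=0$ on $B(0,r_0)$, which proves the first claim.

The measure $\nu=Q-F=Lu$ vanishes on this ball. The equations $\Delta^ju(0)=0$ give $\int|y|^{1-2j}d\nu=0$ for $1\le j\le m-1$. Since $\nu$ also has mass zero, it annihilates
$$\psi(y)=\int_{1/|y|}^1(1-s^2)^{m-2}ds.$$
For $|y|>1$, we have $\psi(y)\ge(1-|y|^{-2})^{m-1}/(2m-2)$. On $r_0\le|y|\le1$, $\psi$ has constant sign and $|\psi|\le(r_0^{-2}-1)^{m-1}/(2m-2)$. Both bounds follow by inserting a factor $s$ in the integrand.

Now $\epsilon H(\psi)=\int_{r_0\le|y|\le1}\psi\,d(Q-F)$, and $Q$ and $F$ are probability measures. We conclude that
$$\epsilon\int(1-|y|^{-2})^{m-1}dH\le(r_0^{-2}-1)^{m-1},$$
which is (2).

For $p=3$, put $r_*=1-\ell$ and define a candidate $Q'$ as follows. It equals $F$ on $B(0,r_*)$. It spreads mass $3(1-\epsilon)r_*(\ell/4-\ell^2/5)$ uniformly on the sphere of radius $r_*$, and the remaining mass uniformly on the unit sphere. The remaining mass is positive because $1-r_*^3\ge\ell$.

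In $\mathbb R^3$, with $|x|=r$, the average of $|x-y|$ over $|y|=s$ is
$$s+\frac{r^2}{3s}-\frac{(r-s)_+^3}{3rs}.$$
Equation (3) says exactly that $\int(|y|^{-1}-1)\,d(Q'-F)=0$. So $Q'-F$ has a potential that vanishes for $r\le r_*$. At $r=r_*+t$, with $0\le t\le\ell$, this potential equals
$$\frac{(1-\epsilon)t^3}{r}\Big\{\frac{r_*(\ell-t)}4+\frac{\ell^2-t^2}{20}\Big\}.$$
It is positive for $0<t<\ell$ and zero at $t=\ell$. By the optimality criterion, $Q'=Q$, and hence $r_0=1-\ell$. ∎

## References

Barnard, M., J. D. Huling, and J. Wolfson (2025). Partially retargeted balancing weights for causal effect estimation under positivity violations. arXiv:2510.22072.

Bernis, F. (1984). Compactness of the support for some nonlinear elliptic problems of arbitrary order in dimension N. *Communications in Partial Differential Equations* 9.

Bruns-Smith, D. and A. Feller (2022). Outcome assumptions and duality theory for balancing weights. arXiv:2203.09557.

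Chafaï, D., E. B. Saff, and R. S. Womersley (2023). Threshold condensation to singular support for a Riesz equilibrium problem. arXiv:2206.04956.

Crump, R. K., V. J. Hotz, G. W. Imbens, and O. A. Mitnik (2009). Dealing with limited overlap in estimation of average treatment effects. *Biometrika* 96.

D'Amour, A., P. Ding, A. Feller, L. Lei, and J. Sekhon (2021). Overlap in observational studies with high-dimensional covariates. *Journal of Econometrics* 221.

Grubb, G. (2015). Fractional Laplacians on domains, a development of Hörmander's theory of μ-transmission pseudodifferential operators. *Advances in Mathematics* 268. arXiv:1310.0951.

Huling, J. D., N. Greifer, and G. Chen (2024). Independence weights for causal inference with continuous treatments. *Journal of the American Statistical Association* 119.

Huling, J. D. and S. Mak (2020). Energy balancing of covariate distributions. arXiv:2004.13962.

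Jiang, Z. and J. D. Huling (2023). Modified treatment policy effect estimation with weighted energy distance. arXiv:2310.11620.

Kallus, N. (2020). Generalized optimal matching methods for causal inference. *Journal of Machine Learning Research* 21.

Landkof, N. S. (1972). *Foundations of Modern Potential Theory*. Springer.

Li, F., K. L. Morgan, and A. M. Zaslavsky (2018). Balancing covariates via propensity score weighting. *Journal of the American Statistical Association* 113.

Manski, C. F. (1990). Nonparametric bounds on treatment effects. *American Economic Review* 80.

Székely, G. J. and M. L. Rizzo (2013). Energy statistics: A class of statistics based on distances. *Journal of Statistical Planning and Inference* 143.

Triebel, H. (1983). *Theory of Function Spaces*. Birkhäuser.

Wong, R. K. W. and K. C. G. Chan (2018). Kernel-based covariate functional balancing for observational studies. *Biometrika* 105.

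Zorii, N. (2023). Inner Riesz pseudo-balayage and its applications to minimum energy problems with external fields. arXiv:2301.00385.
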